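\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mut}{\mathrm{mut}}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Slack Bounds for Individually Fair Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A dendrogram on an $n$-point metric space is individually fair with slack $\alpha$ if it contracts no distance and stretches the distances from each point to its $k$ nearest neighbors by at most $\alpha$. Maity and Das showed that slack $\Theta(\log n)$ can be needed even when their local heterogeneity ratio $\rho$ equals $1$. We determine the worst-case slack, up to absolute constants, for all $n$, all $k\ge2$ and all $\rho$. For a single dendrogram it is $\Theta(n\min\{1,\rho/k\})$, so their $O(\log n)$ upper bound does not hold. Our main result replaces that bound. We construct one random dendrogram in which, for every point and every $k$, the expected worst stretch to the $k$ nearest neighbors is $O(\log n\log 2k)$. This improves the bound $O(\log n\cdot\min\{k,\log n\})$ given by known tree embeddings. It is optimal, and we also find the optimal dependence on $\rho$. The same construction gives Ramsey-type embeddings with exclusion probability $\varepsilon$ and distortion $O(\varepsilon^{-1}\log(2\varepsilon n))$, which meets the known lower bound.
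\end{abstract}

\section{Introduction}

A hierarchical clustering of a metric space $(V,d)$ is described by an ultrametric $u$, where $u(x,y)$ is the height at which $x$ and $y$ merge. Two very similar individuals may merge only near the root. To limit this effect, Maity and Das~\cite{MD} adapt individual fairness~\cite{Dwork} to hierarchies. They require $u\ge d$ on all pairs, and $u(x,y)\le\alpha\, d(x,y)$ whenever $y$ is one of the $k$ nearest neighbors of $x$.

Their central question is how the least feasible slack $\alpha^\star$ relates to a local quantity $\rho=\alpha_k^{\mut}(d)$, the largest ratio between the distances from a point to two of its mutual neighbors. They show that expanders have $\rho=1$ and $\alpha^\star=\Theta(\log n)$. They also state that $\rho\le\alpha^\star\le O(\log n)$ for every metric. Both of these inequalities fail (Proposition~\ref{prop:counter}). This leaves two questions. How large can the gap between local and global structure be? And in what sense can every individual be promised a small slack?

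We answer both in Section~\ref{sec:theory}. Put $m=\min\{k,\rho\}$. Theorem~\ref{thm:det} shows that local heterogeneity bounds the slack from \emph{above}: $\alpha^\star\le 9nm/k$. Theorem~\ref{thm:main}, our main result, gives a random dendrogram that always has slack $O(nm/k)$, and in which the expected slack of each individual, measured at that individual's worst treated neighbor, is at most a constant times
\begin{equation}\label{eq:Phi}
\Phi(n,k,m)=\log(2m)\,\log\frac nk+\log n\,\log\Big(1+\frac{m}{\log n}\Big).
\end{equation}
We always have $\Phi=O(\log n\log 2m)$, and this is the order of $\Phi$ when $k\le\sqrt n$ or $m=k$. Theorem~\ref{thm:lower} shows that both bounds are optimal for every choice of the parameters with $k\ge2$. Table~\ref{tab:results} compares them with earlier results.

Section~\ref{sec:alg} presents the algorithm, which does not take $k$ as input. At each scale it contracts two kinds of balls before drawing a standard random partition. The main new step, Lemma~\ref{lem:collapse}, shows that all these balls can be contracted at once while large distances shrink by only a constant factor.

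\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Worst-case slack & Earlier & This paper\\
\midrule
One dendrogram, $\rho=1$ & $\Omega(\log n)$ for a fixed $k$ \cite{MD} & $\Theta(n/k)$\\
One dendrogram, given $\rho$ & at most $n-1$ (classical) & $\Theta(nm/k)$\\
Expected, per individual & $O(\log n\cdot\min\{k,\log n\})$ \cite{FRT,MNgrad} & $\Theta(\log n\log k)$\\
Expected, per individual, given $\rho$ & as above & $\Theta(\Phi(n,k,m))$\\
With probability $1-\varepsilon$, $k=n-1$ & $O(\varepsilon^{-1}\log n)$ \cite{MNramsey}, $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ \cite{FZ} & $O(\varepsilon^{-1}\log(2\varepsilon n))$\\
\bottomrule
\end{tabular}
\caption{Bounds for $n$-point metrics, with $2\le k\le n-1$ and $m=\min\{k,\rho\}$.}
\label{tab:results}
\end{table}

The paper makes four contributions.
\begin{itemize}
\item It raises the local--global separation from $\Theta(\log n)$ to its true order, for all $n$, $k\ge 2$ and $\rho$.
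\item It constructs one random dendrogram whose expected individual slack is worst-case optimal for all these $k$ and $\rho$ simultaneously.
\item It proves the matching lower bounds, even for the average individual and with constraints on mutual neighbors only.
\item It closes the gap between the upper and lower bounds for Ramsey-type embeddings with small exclusion probability.
\end{itemize}

\section{Related Work}

\paragraph{Individual fairness and clustering.}
Lipschitz fairness is due to Dwork et al.~\cite{Dwork}. For individual fairness in flat clustering, see~\cite{MV}. The model studied here and the ratio $\alpha_k^{\mut}$ come from~\cite{MD}.

\paragraph{Hierarchical clustering and tree embeddings.}
A single tree may need linear distortion~\cite{RR}. Following Bartal~\cite{Bartal}, Fakcharoenphol, Rao and Talwar~\cite{FRT} gave a random dominating ultrametric with expected stretch $O(\log n)$ on each pair. Summing over neighbors gives expected individual slack $O(k\log n)$.

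The closest work to ours is that of Mendel and Naor on maximum gradient embeddings~\cite{MNgrad}, which is the case $k=n-1$. They prove the bound $O(\log^2n)$, show that it is tight for the path, and note that one factor $\log n$ can be replaced by the logarithm of the global aspect ratio. We follow their scheme: pass to a quotient at each scale, apply the random partition of~\cite{CKR,FRT}, and telescope. Their quotient, an idea they trace to~\cite{Bartal}, contracts the pairs shorter than about $1/n$ times the scale. Our gain comes from a much stronger contraction that adapts to the local density. Our first lower bound construction extends their path example.

Abraham, Bartal and Neiman~\cite{ABN} study embeddings whose distortion on $k$-nearest-neighbor pairs depends on $k$ alone. Theorem~\ref{thm:lower} rules out such bounds for ultrametrics that must dominate every pair.

\paragraph{Ramsey-type embeddings.}
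These embeddings exclude each point with probability at most $\varepsilon$ and bound the stretch of every pair containing a retained point. Distortion $O(\varepsilon^{-1}\log n)$ follows from~\cite{MNramsey}. Filtser and Zuzic~\cite[Theorem~4]{FZ} recently proved the lower bound $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ for arbitrary trees, and they credit the hierarchical case to an argument of~\cite{BBM}. The two bounds differ when $\varepsilon n=n^{o(1)}$. Corollary~\ref{cor:ramsey} shows that the lower bound is the right one.

\paragraph{Constrained hierarchical clustering.}
Finding an ultrametric between given lower and upper bounds is the sandwich problem, which Farach, Kannan and Warnow~\cite{FKW} solved in polynomial time. The feasibility problem whose complexity is left open in~\cite{MD} is a special case. We record this as Proposition~\ref{prop:exact} and claim no novelty for it.

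\section{Problem Setup}

Let $(V,d)$ be a metric space with $n\ge2$ points and let $1\le k\le n-1$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We write $B(x,r)=\{y:d(x,y)\le r\}$.

As in~\cite{MD}, $N_k(x)$ consists of the $k$ points of $V\setminus\{x\}$ nearest to $x$, with ties resolved by a fixed order on $V$. Points $x,y$ are \emph{mutual neighbors} if $y\in N_k(x)$ and $x\in N_k(y)$. Put $R_k(x)=\max_{y\in N_k(x)}d(x,y)$. This is the least $r$ with $|B(x,r)|\ge k+1$.

\begin{definition}[Dominating Ultrametric and Lottery]
A metric $u$ on $V$ is an ultrametric if $u(x,y)\le\max\{u(x,z),u(z,y)\}$ for all $x,y,z$. It is dominating if $u\ge d$. A lottery is a probability distribution over dominating ultrametrics.
\end{definition}

\begin{definition}[Individual and Minimal Slack]
The slack of $x$ in a dominating ultrametric $u$, and the minimal slack of the instance, are
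\[
S_k(x;u)=\max_{y\in N_k(x)}\frac{u(x,y)}{d(x,y)},
\qquad
\alpha^\star(d,k)=\inf_u\max_{x\in V}S_k(x;u).
\]
The mutual versions $S_k^{\mut}$ and $\alpha^\star_{\mut}$ use only the mutual neighbors $y$ of $x$. If there are none, $S_k^{\mut}(x;u)=1$.
\end{definition}

Thus $\alpha^\star$ is the minimal slack of~\cite{MD} with additive term $\beta=0$. Since $1\le S_k^{\mut}\le S_k$, we prove upper bounds for $S_k$ and lower bounds for $S_k^{\mut}$. Each bound then holds in both formulations.

\begin{definition}[Local Mutual Heterogeneity Ratio \cite{MD}]
The ratio $\alpha_k^{\mut}(d)$ is the maximum of $d(x,z)/d(x,y)$ over all $x$ and all mutual neighbors $y,z$ of $x$. We allow $y=z$, and an empty maximum is $1$.
\end{definition}

In all upper bounds we write $\rho=\alpha_k^{\mut}(d)$ and $m=\min\{k,\rho\}$.

\section{Feasibility Theory}\label{sec:theory}

\subsection{The Exact Threshold}

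Let $G$ be the graph of constrained pairs, in either formulation. Let $b(x,y)$ be the least $r$ such that $x$ and $y$ are joined by a path in $G$ whose edges have length at most $r$. If they are not connected, put $b(x,y)=\infty$.

\begin{proposition}[Exact Threshold, after \cite{FKW}]\label{prop:exact}
The minimal slack equals
\[
\max\Big\{1,\ \max_{x\ne y}\frac{d(x,y)}{b(x,y)}\Big\}.
\]
\end{proposition}

\begin{proof}
If $u$ has slack $\alpha$, the ultrametric inequality along paths gives $d\le u\le\alpha b$. Conversely, suppose $d\le\alpha b$. Concatenating paths shows that $b$ satisfies the ultrametric inequality. So $u=\min\{\alpha b,\diam V\}$ is a dominating ultrametric, and $u\le\alpha b\le\alpha d$ on the edges of $G$.
\end{proof}

\begin{proposition}[Two Counterexamples]\label{prop:counter}
Let $k=2$. For every $M>1$ there is a metric with $\rho=M$ and $\alpha^\star=1$. For every $n\ge4$ there is an $n$-point metric with $\rho=1$ and $\alpha^\star=\alpha^\star_{\mut}=n-1$.
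\end{proposition}

\begin{proof}
A triangle with sides $1,M,M$ has $\rho=M$ and is itself an ultrametric. For the second claim take $\{1,\dots,n\}\subset\mathbb R$. The mutual pairs are exactly the consecutive ones. Hence $\rho=1$, and $b(x,y)=1$ for all $x\neq y$ in both formulations.
\end{proof}

The first example contradicts \cite[Theorem~1]{MD}. The last step of that proof uses $u(j,\ell)\le\alpha d(i,j)$, which is not one of the constraints. The second contradicts \cite[Theorem~3]{MD}, whose proof applies the expected stretch bound of~\cite{FRT} to all pairs in a single tree. The expander example of~\cite{MD} is unaffected.

\subsection{Sufficient Slack Under Mutual Neighborhoods}

Although $\rho$ is defined through mutual pairs, it controls the inner half of every neighborhood.

\begin{lemma}[Inner Neighbors]\label{lem:inner}
If $y\ne x$ and $d(x,z)>\rho\, d(x,y)$, then $R_k(x)\le2d(x,z)$.
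\end{lemma}

\begin{proof}
Let $v\ne x$ satisfy $d(x,v)<R_k(x)/2$, so that $v\in N_k(x)$. Inclusion of balls gives $R_k(x)\le R_k(v)+d(x,v)$. Hence $R_k(v)>d(x,v)$ and $x\in N_k(v)$. If the conclusion failed, this would apply to both $y$ and $z$, contradicting the definition of $\rho$.
\end{proof}

\begin{theorem}[Local Sufficient Slack]\label{thm:det}
Every $n$-point metric satisfies
\[
\alpha^\star(d,k)\le\min\Big\{n-1,\ \frac{(4\rho+5)\,n}{k+1}\Big\}\le\frac{9nm}{k}.
\]
\end{theorem}

\begin{proof}
Fix $x\ne y$ with $b(x,y)<\infty$, and rescale so that $b(x,y)=1$. By Proposition~\ref{prop:exact} it suffices to bound $D=d(x,y)$. Take a simple path from $x$ to $y$ with steps of length at most $1$. It shows that $D\le n-1$. For the other bound we may assume $D>2\rho$.

Let $v$ be a vertex of the path. One end of the path is farther than $\rho$ from $v$, so some vertex $z$ has $\rho<d(v,z)\le\rho+1$. There is also a point other than $v$ within distance $1$ of $v$. Lemma~\ref{lem:inner} gives $|B(v,2\rho+2)|\ge k+1$.

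For each integer $0\le j\le D/(4\rho+5)$, let $v_j$ be the first vertex with $d(x,v_j)\ge j(4\rho+5)$. Then $d(x,v_j)<j(4\rho+5)+1$, so the $v_j$ are more than $4\rho+4$ apart. The balls $B(v_j,2\rho+2)$ are therefore disjoint, and $(k+1)D/(4\rho+5)\le n$.
\end{proof}

In particular, the gap $n-1$ in Proposition~\ref{prop:counter} is the largest possible.

\subsection{A Constructive Upper Bound}

A single dendrogram may have to treat someone very badly. A lottery can spread this risk while keeping the guarantee of Theorem~\ref{thm:det}, up to a constant, in every outcome.

\begin{theorem}[Optimal Fair Lottery]\label{thm:main}
Every $n$-point metric has a lottery such that, for all $x\in V$ and all $1\le k\le n-1$, with $m=\min\{k,\alpha_k^{\mut}(d)\}$:
\begin{enumerate}
\item[(a)] $S_k(x;u)\le Cnm/k$ for every $u$ in the support;
\item[(b)] $\E\,S_k(x;u)\le C\,\Phi(n,k,m)$, and in particular $\E\,S_k(x;u)=O(\log n\log2k)$;
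\item[(c)] $\Pr[S_{n-1}(x;u)>t]\le C\,t^{-1}\log(2n/t)$ for $1\le t\le n$.
\end{enumerate}
\end{theorem}

The lottery is constructed in Section~\ref{sec:alg}, and the proof is completed in Appendix~\ref{app:upper}. In outline, a random partition at scale $\sigma$ charges $x$ the logarithmic volume growth around $x$ at that scale. It does so once for each dyadic distance at which a neighbor of $x$ can be cut off. Our contraction leaves only $O(\log 2m)$ such distances. It also ensures that a very close neighbor is cut off only if $B(x,\sigma)$ is already large, so that little volume growth remains.

\begin{corollary}[Few Exceptions]\label{cor:ramsey}
For every $1/n\le\varepsilon\le1$ and every $x$, the same lottery satisfies
\[
\Pr\big[S_{n-1}(x;u)>C\varepsilon^{-1}\log(2\varepsilon n)\big]\le\varepsilon .
\]
Hence some dendrogram gives slack $O(\varepsilon^{-1}\log(2\varepsilon n))$, for every $k$, to all but $\varepsilon n$ individuals.
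\end{corollary}

\begin{proof}
Let $C_0\ge2$ be a constant valid in Theorem~\ref{thm:main}, and put $t=C_0\varepsilon^{-1}\log(2\varepsilon n)$. Then $t\ge1/\varepsilon$. If $t\le n$, part (c) gives $\Pr[S_{n-1}(x;u)>t]\le\varepsilon$. If $t>n$, part (a) gives $S_{n-1}(x;u)\le C_0t$ always. So $C=C_0^2$ works. The last claim follows by averaging.
\end{proof}

\subsection{The Sharp Gap Between Local and Global Feasibility}

\begin{theorem}[Sharp Gap]\label{thm:lower}
Let $2\le k\le n-1$, and let $m\in[1,k]$ be real.
\begin{enumerate}
\item[(a)] Some $n$-point metric has $\alpha_k^{\mut}(d)\le m$ and $\alpha^\star_{\mut}(d,k)\ge nm/(3k)$.
\item[(b)] Some $n$-point metric has $\alpha_k^{\mut}(d)\le m$ and, for every dominating ultrametric $u$,
\[
\frac1n\sum_{x\in V}S_k^{\mut}(x;u)\ge c\,\Phi(n,k,m).
\]
Consequently every lottery on it has an individual with expected slack at least $c\,\Phi(n,k,m)$.
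\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A cycle whose short distances are rounded up gives (a) and the first term of $\Phi$. Subdivided graphs of large girth give the second term.

Both $nm/k$ and $\Phi$ increase with $m$. So among metrics whose heterogeneity ratio is at most a given $\rho$, the worst-case slack is $\Theta(nm/k)$ for dendrograms and $\Theta(\Phi(n,k,m))$ for lotteries, where $m=\min\{k,\rho\}$.

\section{Protected Ball Clustering (PBC)}\label{sec:alg}

At each scale, the algorithm marks certain balls that it will never split. Throughout, $K=128$.

\begin{definition}[Protected Ball]
Let $0<\tau\le\sigma$. At scale $\sigma$, the ball $B(z,\tau)$ is
\begin{itemize}
\item \emph{isolated} if for some integer $q\ge1$, called a witness,
\[
Kq^3\tau\le\sigma\qquad\text{and}\qquad|B(z,Kq^3\tau)\setminus B(z,\tau)|<q;
\]
\item \emph{heavy} if $\ |B(z,\tau)|/\tau\ge K\,|B(z,\sigma)|/\sigma$.
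\end{itemize}
It is \emph{protected} if it is isolated or heavy.
\end{definition}

Either condition forces $\tau\le\sigma/K$. Put $w_\sigma(x,y)=0$ if some protected ball contains both $x$ and $y$, and $w_\sigma(x,y)=d(x,y)$ otherwise. Let $d_\sigma$ be the shortest-path pseudometric of the weights $w_\sigma$.

We partition $(V,d_\sigma)$ using the following result of~\cite{FRT}, in the form stated in \cite[Lemma~4]{MNgrad}. Here $P(x)$ is the part of $P$ containing $x$.

\begin{lemma}[Padded Partition]\label{lem:frt}
Let $X$ be a finite metric space with a positive measure $\mu$, and let $\Delta>0$. There is a random partition $P$ of $X$ into sets of diameter at most $\Delta$ such that, for all $x\in X$ and $0<r\le\Delta/8$,
\[
\Pr[B_X(x,r)\not\subseteq P(x)]\le\frac{16r}{\Delta}\log\frac{\mu(B_X(x,\Delta))}{\mu(B_X(x,\Delta/8))}.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{PBC}}
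\begin{algorithmic}[1]
\REQUIRE Metric space $(V,d)$
\ENSURE A random dominating ultrametric $u$
\FOR{each scale $\sigma_s=32^s$, $s\in\mathbb Z$}
\STATE Find the protected balls at scale $\sigma_s$ and compute $d_{\sigma_s}$
\STATE Form a metric space $X_s$ by identifying points at $d_{\sigma_s}$-distance $0$
\STATE Partition $X_s$ by Lemma~\ref{lem:frt}, with $\Delta=8\sigma_s$ and with $\mu$ counting points of $V$
\STATE Let $P_s$ be the induced partition of $V$
\ENDFOR
\RETURN $u$, where $u(x,x)=0$ and $u(x,y)=\max\{\sigma_{s+2}:P_s(x)\ne P_s(y)\}$ for $x\ne y$
\end{algorithmic}
\end{algorithm}

Protected balls may overlap and form chains. The next lemma shows that such chains do not create long shortcuts.

\begin{lemma}[No Collapse]\label{lem:collapse}
For all $\sigma>0$ and $x,y\in V$,
\[
d_\sigma(x,y)\le d(x,y)\le3\,d_\sigma(x,y)+\sigma/4 .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $w_\sigma\le d$. For the second we prove a claim.

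\medskip\noindent\emph{Claim. A walk that starts at a point $x$ and ends at its first point $x'$ outside $B(x,\sigma/4)$ has $w_\sigma$-length $W\ge\sigma/8$.}

\medskip\noindent\emph{Covering the heavy balls.}
For each step of weight $0$, choose a protected ball containing both its ends. Each chosen ball meets $B(x,\sigma/4)$ and has diameter at most $2\sigma/K$. It therefore lies in $U=B(x,\sigma/2)$, and its center $z$ satisfies $U\subseteq B(z,\sigma)$.

We use the Vitali covering argument. Scan the chosen heavy balls by decreasing radius, and keep each one that is disjoint from those already kept. This gives disjoint balls $B(z_a,\tau_a)\subseteq U$ such that every chosen heavy ball lies in some $B(z_a,3\tau_a)$. By heaviness,
\begin{equation}\label{eq:vitali}
\sum_a\tau_a\le\frac\sigma K\sum_a\frac{|B(z_a,\tau_a)|}{|U|}\le\frac\sigma K .
\end{equation}

\noindent\emph{Shortening the walk.}
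Let $\mathcal F$ consist of the balls $B(z_a,3\tau_a)$ and the chosen isolated balls. Call a step \emph{free} if one member of $\mathcal F$ contains both its ends. Consider the walks from $x$ to $x'$ whose non-free steps have total $d$-length at most $W$. The given walk is one of them. Let $x_0,\dots,x_p$ be one with the fewest steps. By minimality its points are distinct, and
\begin{equation}\label{eq:minimal}
\text{if a member of $\mathcal F$ contains $x_i$ and $x_j$, then $|i-j|\le1$.}
\end{equation}
Put $\ell_j=d(x_{j-1},x_j)$ for $1\le j\le p$, and $\Lambda=\ell_1+\dots+\ell_p>\sigma/4$. Also put $\ell_{p+1}=\sigma$, and $\ell_j=0$ for $j>p+1$.

\medskip\noindent\emph{Bounding the free steps.}
By \eqref{eq:minimal}, each ball $B(z_a,3\tau_a)$ contains at most one step. By \eqref{eq:vitali}, these steps have total length at most $6\sigma/K$.

Suppose next that $x_{j-1}$ and $x_j$ lie in a chosen isolated ball $B(z,\tau)$ with witness $q$. If $j+q\le p$, then $x_{j+1},\dots,x_{j+q}$ are $q$ distinct points, all outside $B(z,\tau)$ by \eqref{eq:minimal}. One of them must lie outside $B(z,Kq^3\tau)$, so
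\[
\ell_{j+1}+\dots+\ell_{j+q}\ge(Kq^3-1)\tau .
\]
If $j+q>p$, the same inequality holds because the sum includes $\ell_{p+1}=\sigma\ge Kq^3\tau$. In both cases
\[
\ell_j\le2\tau\le\frac4{Kq^3}\,(\ell_{j+1}+\dots+\ell_{j+q}).
\]
For fixed $q$, each $\ell_i$ occurs in at most $q$ of these sums. So the steps inside chosen isolated balls have total length at most
\[
\sum_{q\ge1}\frac{4(\Lambda+\sigma)}{Kq^2}\le\frac{7(\Lambda+\sigma)}K .
\]
All remaining steps are non-free. Therefore
\[
W\ge\Lambda-\frac{6\sigma}K-\frac{7(\Lambda+\sigma)}K
\ge\frac{121}{128}\cdot\frac\sigma4-\frac{13\sigma}{128}\ge\frac\sigma8,
\]
which proves the claim.

\medskip
Now take a $w_\sigma$-shortest path from $x$ to $y$. Cut it into consecutive pieces, ending each piece at its first point farther than $\sigma/4$ from the start of that piece. The ends of the final, unfinished piece are at most $\sigma/4$ apart. A finished piece has weight $W\ge\sigma/8$ by the claim, and its last step has $d$-length at most $\max\{W,2\sigma/K\}=W$. Its ends are thus at most $\sigma/4+W\le3W$ apart. Summing over the pieces proves the lemma.
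\end{proof}

\paragraph{Correctness.}
By Lemma~\ref{lem:collapse}, $d_{\sigma_s}(x,y)\le8\sigma_s$ implies $d(x,y)\le\sigma_{s+1}$. Also, each $d$-ball lies in the $d_{\sigma_s}$-ball with the same center and radius. Together with Lemma~\ref{lem:frt}, this gives three properties.
\begin{enumerate}
\item[(P1)] Every part of $P_s$ has $d$-diameter at most $\sigma_{s+1}$.
\item[(P2)] Every ball protected at scale $\sigma_s$ lies within one part of $P_s$.
\item[(P3)] For $x\in V$ and $0<r\le\sigma_s$,
\[
\Pr[B(x,r)\not\subseteq P_s(x)]\le\frac{2r}{\sigma_s}\log\frac{|B(x,\sigma_{s+1})|}{|B(x,\sigma_s)|}.
\]
\end{enumerate}
If $\sigma_s\ge K\diam V$, then $V$ is an isolated ball with witness $1$, so $P_s=\{V\}$. If $\sigma_{s+1}$ is less than the minimum distance, then $P_s$ consists of singletons. Hence $u$ is well defined. A partition that separates $x$ from $y$ separates any third point from at least one of them, so $u$ is an ultrametric. Finally, if $u(x,y)=\sigma_{s+2}$, then $P_{s+1}(x)=P_{s+1}(y)$, and (P1) gives $d(x,y)\le u(x,y)$.

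\paragraph{Runtime of PBC.}
Only $O(\log 2A)$ scales are nontrivial, where $A$ is the ratio of the largest distance to the smallest. Reducing the radius of a protected ball without changing its points keeps it protected. It therefore suffices to test radii of the form $d(z,y)$ and witnesses $q\le n$. The partition of Lemma~\ref{lem:frt} is sampled from one random radius and one random ordering of the points~\cite{CKR,FRT}. So PBC runs in time polynomial in $n$ and $\log A$.

\section{Conclusion and Future Work}

Local heterogeneity gives no lower bound on the slack of an instance. Together with $n$ and $k$, however, it determines the worst case: $\Theta(nm/k)$ for a dendrogram and $\Theta(\Phi(n,k,m))$ for a lottery. One algorithm attains both bounds for all $k$.

We have not optimized the constants, which are large for PBC, and we have not tested the algorithm on data. Two natural next steps are to approximate the best lottery for a given instance and to combine these guarantees with a global clustering objective.

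\appendix

\section{Constructive Upper Bound}\label{app:upper}

Let $u$ be the output of PBC. Fix $x$ and $k$, and define the deterministic quantities
\[
n_s=|B(x,\sigma_s)|,\qquad g_s=\log(n_{s+1}/n_s).
\]
The sequence $n_s$ is nondecreasing and at most $n$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{s:\,n_s\ge M}g_s\le\log(n/M)\qquad(0<M\le n).
\end{equation}
Let $D_s$ be the distance from $x$ to the nearest point of $N_k(x)\setminus P_s(x)$, or $\infty$ if this set is empty. Put $Y_s=\sigma_s/D_s$ and $Y=\max_sY_s$. The maximum exists because $Y_s=0$ for large $s$ and $Y_s\to0$ as $s\to-\infty$.

If $y\in N_k(x)$ and $u(x,y)=\sigma_{s+2}$, then $D_s\le d(x,y)$. Hence
\begin{equation}\label{eq:SY}
S_k(x;u)\le2^{10}\,Y.
\end{equation}
Property (P3) with $r=\sigma_s/t$ gives
\begin{equation}\label{eq:tail}
\Pr[Y_s\ge t]\le2g_s/t\qquad(t\ge1).
\end{equation}

\begin{lemma}[Effect of Protection]\label{lem:effect}
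For every $s$ the following hold.
\begin{enumerate}
\item[(i)] If $Y_s\ge1$, then $n_s\ge Y_s/K$.
\item[(ii)] If $Y_s\ge2Km$, then $n_s\ge k$ and $n_s\ge kY_s/(2K^2m)$.
\item[(iii)] There is a deterministic set $J_s$ of at most $C\log(2m)$ nonnegative integers such that $Y_s\ge1$ implies $\lfloor\log_2Y_s\rfloor\in J_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (P2), no ball $B(x,\tau)$ with $\tau\ge D_s$ is protected at scale $\sigma_s$.

(i) We have $D_s\le\sigma_s$, and $B(x,D_s)$ is not heavy. So $1/D_s<Kn_s/\sigma_s$.

(ii) If $m=k$, both claims follow from (i). Suppose $m=\rho$, and put $\tau=2K\rho D_s\le\sigma_s$. The ball $B(x,\rho D_s)$ is not isolated with witness $1$, so some $z$ satisfies $\rho D_s<d(x,z)\le K\rho D_s$. Since $D_s$ is the distance from $x$ to another point, Lemma~\ref{lem:inner} gives $R_k(x)\le\tau$. Thus $n_s\ge|B(x,\tau)|>k$. Moreover $B(x,\tau)$ is not heavy, so $k/\tau<Kn_s/\sigma_s$. This is the second claim.

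(iii) It suffices to confine $D_s$, when $Y_s\ge1$, to at most two deterministic intervals whose endpoints have ratio at most $2Km^3$. If $m=\rho$, Lemma~\ref{lem:inner} gives
\[
D_s\in[R_1(x),\rho R_1(x)]\cup[R_k(x)/2,R_k(x)].
\]
If $m=k$, put $r=\min\{\sigma_s,R_k(x)\}$. The ball $B(x,r/2)$ has at most $k$ points, one of which is $x$. So $B(x,r/(2Kk^3))$ is isolated with witness $k$. Hence $r/(2Kk^3)<D_s\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:SY} it suffices to bound $Y$.

(a) Lemma~\ref{lem:effect}(ii) and $n_s\le n$ give $Y\le\max\{2Km,\,2K^2nm/k\}=2K^2nm/k$.

(b) By Lemma~\ref{lem:effect}(ii),
\[
Y\le\min\{Y,2Km\}+\sum_{s:\,n_s\ge k}Y_s\mathbf 1_{\{Y_s\ge1\}}.
\]
For the first term, \eqref{eq:tail} and \eqref{eq:tele} with $M=1$ give
\[
\Pr[Y\ge t]\le\min\Big\{1,\frac{2\log n}{t}\Big\}\le\frac{4\log n}{t+2\log n}.
\]
This also holds for $0<t<1$, since $2\log n>1$. Integrating over $0<t<2Km$,
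\[
\E\min\{Y,2Km\}\le4\log n\,\log\Big(1+\frac{Km}{\log n}\Big)\le4K\log n\,\log\Big(1+\frac m{\log n}\Big).
\]
For the second term, Lemma~\ref{lem:effect}(iii) and \eqref{eq:tail} give
\[
\E\big[Y_s\mathbf 1_{\{Y_s\ge1\}}\big]\le\sum_{j\in J_s}2^{j+1}\Pr[Y_s\ge2^j]\le4|J_s|\,g_s\le C\log(2m)\,g_s .
\]
By \eqref{eq:tele}, the sum over the scales with $n_s\ge k$ is at most $C\log(2m)\log(n/k)$. The two bounds are the two terms of \eqref{eq:Phi}.

(c) Take $k=n-1$. For $1\le t'\le n$, Lemma~\ref{lem:effect}(i), \eqref{eq:tail} and \eqref{eq:tele} give
\[
\Pr[Y\ge t']\le\sum_{s:\,n_s\ge t'/K}\frac{2g_s}{t'}\le\frac2{t'}\log\frac{Kn}{t'}.
\]
For $t\ge2^{10}$, apply this with $t'=t/2^{10}$. For $t<2^{10}$, the claimed bound exceeds $1$ once $C$ is large.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The rounded cycle.}
Label $V$ as $0,\dots,n-1$ so that ties favor smaller labels, and let $\delta$ be the distance on the $n$-cycle. Put
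\[
a=\lceil k/2\rceil,\qquad \kappa=\lfloor k/2\rfloor\ge1,\qquad h=\max\{1,a/m\}.
\]
Then $1\le h\le a$ and $h\le k/m$. Define the metric $d(x,y)=\max\{h,\delta(x,y)\}$ for $x\ne y$.

The window $Q(x)=\{y\ne x:\delta(x,y)\le a\}$ has $\min\{2a,n-1\}\in\{k,k+1\}$ points. Their distances from $x$ lie in $[h,a]$, and all other points are farther away. Hence $N_k(x)\subseteq Q(x)$ and $\alpha_k^{\mut}(d)\le a/h\le m$.

Let $I=\{0,\dots,\lfloor n/2\rfloor\}$, on which $\delta(x,y)=|x-y|$. We claim that
\begin{equation}\label{eq:mutual}
\text{any $x,y\in I$ with $1\le|x-y|\le\kappa$ are mutual neighbors.}
\end{equation}
By symmetry it suffices to show $y\in N_k(x)$. This is clear if $|Q(x)|=k$. Otherwise $k$ is odd, $a=\kappa+1$, $n\ge2a+1$, and $N_k(x)$ omits only the last-ranked point of $Q(x)$. If $h<a$, a point at cycle distance $a$ from $x$ ranks after $y$. If $h=a$, all of $Q(x)$ is tied, and the point $\max\{x,y\}+1\le n-1$ lies in $Q(x)$ and ranks after $y$. This proves \eqref{eq:mutual}.

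\paragraph{Proof of (a).}
Consecutive points of $I$ are mutual neighbors at distance $h$, and the ends of $I$ are at distance at least $\lfloor n/2\rfloor\ge n/3$. Proposition~\ref{prop:exact} gives $\alpha^\star_{\mut}\ge n/(3h)\ge nm/(3k)$. \qed

\medskip
Part (b) rests on two lemmas.

\begin{lemma}[Average Slack on the Rounded Cycle]\label{lem:cycle}
Let $T=nm/k$. Every dominating ultrametric $u$ on the rounded cycle satisfies
\[
\frac1n\sum_xS_k^{\mut}(x;u)\ge c\log(2m)\log(2T).
\]
\end{lemma}

\begin{proof}
We have $T\ge m$ and $h\le n/T$. Every slack is at least $1$, so we may assume $T\ge2^{16}$. Fix $t\in[T^{1/4},T^{1/2}]$, and call $x\in I$ \emph{bad} if $S_k^{\mut}(x;u)\ge t$. For an integer $1\le r\le\kappa$, put $h_r=\max\{h,r\}$.

We first show that every interval $J\subseteq I$ with more than $2th_r$ points contains $r$ consecutive bad points. The ends of $J$ are at distance at least $th_r$. By domination and the ultrametric inequality, $u(v,v+1)\ge th_r$ for some $v,v+1\in J$. Choose $r+1$ consecutive points of $J$ that include $v$ and $v+1$, and let $x$ be any of them. Then $u(x,v')\ge th_r$ for some $v'\in\{v,v+1\}$. By \eqref{eq:mutual}, $v'$ is a mutual neighbor of $x$, and $d(x,v')\le h_r$. So $x$ is bad.

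Let $\nu_r$ be the number of maximal runs of bad points that have length at least $r$. The number of bad points is $\sum_{r\ge1}\nu_r$. Suppose it is less than $n/4$. Deleting the runs counted by $\nu_r$ leaves at least $n/4$ points of $I$. They form at most $\nu_r+1$ intervals, none of which contains $r$ consecutive bad points. Hence
\[
\nu_r+1\ge\frac{n}{8th_r}\qquad(1\le r\le\kappa).
\]
Put $r_0=\min\{\kappa,hm^{1/4}\}\ge1$. For $r\le r_0$ we have $th_r\le hT^{3/4}\le n/16$, and therefore $\nu_r\ge n/(16th_r)$.

Since $\kappa\ge a/2$ and $a/h=\min\{a,m\}\ge\max\{1,m/2\}$, we have $r_0/h\ge\max\{1/2,\,m^{1/4}/4\}$. In the sum $\sum_{r\le r_0}1/h_r$, the terms with $r\le h$ contribute $\lfloor\min\{h,r_0\}\rfloor/h\ge1/4$. The other terms contribute at least $\max\{0,\log(r_0/(2h))\}$. So this sum is at least $c\log(2m)$.

In all cases, the number of bad points is at least $n\min\{1/4,\,c\log(2m)/t\}$. Since $t\ge m^{1/4}$, this is at least $cn\log(2m)/t$ after decreasing $c$. Integrating over $t$,
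\[
\frac1n\sum_xS_k^{\mut}(x;u)\ge\int_{T^{1/4}}^{T^{1/2}}\frac{c\log(2m)}t\,dt=\frac c4\log(2m)\log T.\qedhere
\]
\end{proof}

The second lemma uses large girth, a standard obstruction to tree embeddings~\cite{Bartal,RR}. We need the following weak form of a theorem of Erd\H{o}s and Sachs~\cite{ES}: for every $g\ge3$ there is a $3$-regular graph of girth at least $g$ with at most $4^g$ vertices.

\begin{lemma}[Average Slack for Large Neighborhoods]\label{lem:girth}
Suppose $k>\sqrt n$ and $1\le m<n^{1/4}$, and put $\Psi=\log n\,\log(1+m/\log n)$. There is an $n$-point metric with $\alpha_k^{\mut}(d)\le m$ on which every dominating ultrametric satisfies $\frac1n\sum_xS_k^{\mut}(x;u)\ge c\Psi$.
\end{lemma}

\begin{proof}
Note that $\Psi\le m$. Let $\gamma=\lfloor\min\{m/2,(\log n)/12\}\rfloor$. If $\gamma<2$, then $m<e^6$, and the equilateral metric suffices. Otherwise put
\[
\lambda=\lfloor m/(2\gamma)\rfloor\ge1,\qquad D=\lambda\gamma\le m/2 .
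\]
Take a $3$-regular graph $H$ of girth at least $2\gamma$ on $q\le16^\gamma\le n^{1/4}$ vertices. Replace each edge by a path of $\lambda$ unit edges, called a \emph{thread}. The resulting graph $X$ has girth at least $2D$, and $|X|\le3q\lambda/2\le\sqrt n$.

Let $V$ consist of $\lfloor n/|X|\rfloor$ copies of $X$, together with single points to make up the total $n$. The copies cover at least half of $V$. Within a copy, let $d$ be the graph distance truncated at $D$. Let all other distances equal $m$. This is a metric whose nonzero distances lie in $[1,m]$, so $\alpha_k^{\mut}(d)\le m$. Since $|X|\le k$ and $D<m$, any two points of one copy are mutual neighbors.

Fix a dominating ultrametric $u$ and a copy of $X$. Call a unit edge $xy$ \emph{high} if $u(x,y)\ge D$. Suppose some cycle has no high edge. By the ultrametric inequality and domination, all its vertices lie within graph distance $D-1$ of one of them. This is impossible, since a ball of radius $D-1$ in a graph of girth at least $2D$ induces a tree. So the threads without a high edge form a forest in $H$. As $H$ has $3q/2$ edges, at least $q/2$ threads contain a high edge.

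Consider such a thread. For each $1\le j\le\lambda$, it has a subpath of $j$ edges containing the high edge. Each of the $j+1$ vertices of this subpath is at $u$-distance at least $D$ from an end of the high edge, and so has slack at least $D/j$. The slacks on the thread therefore sum to at least $D\sum_{j\le\lambda}1/j\ge D\log(1+\lambda)$. Every vertex lies on at most three threads. Hence the average slack in the copy is at least
\[
\frac{(q/6)\,D\log(1+\lambda)}{3q\lambda/2}=\frac\gamma9\log(1+\lambda).
\]
If $m/2\le(\log n)/12$, then $\gamma\ge m/4\ge\Psi/4$. Otherwise $\gamma\ge(\log n)/24$ and $\lambda\ge m/(4\gamma)\ge m/\log n$. In both cases the average is at least $c\Psi$.
\end{proof}

\paragraph{Proof of (b).}
If $k\le\sqrt n$ or $m\ge n^{1/4}$, then $T=nm/k\ge n^{1/4}$. Lemma~\ref{lem:cycle} then gives average slack at least $c\log(2m)\log n$, which is $\Omega(\Phi)$. In the remaining case both lemmas apply. Since $T\ge n/k$, Lemma~\ref{lem:cycle} gives the first term of \eqref{eq:Phi} up to a constant, and Lemma~\ref{lem:girth} gives the second. We take the metric that corresponds to the larger term. The statement about lotteries follows by taking expectations of the average slack. \qed

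\end{document}
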